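\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tighten}{\texttt{tighten}}
\newcommand{\pacmax}{\texttt{pac-max}}

\title{PAC Greedy Maximization with Nested Bounds:\\ A Short Proof of an Almost Sure Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{PAC greedy maximization} optimizes a submodular function $F$ that is visible only through confidence bounds. Satsangi, Whiteson and Oliehoek proved that, with probability $1-\delta$, it attains a $1-e^{-1}$ fraction of the optimum up to an additive error. Their proof tracks failure probabilities across bounds, rounds, candidates and greedy steps. We show that none of this accounting is needed. Under their assumption, a wrong bound stays wrong, while the probability of being wrong tends to zero. Almost surely, then, no bound is ever wrong, and a short deterministic argument gives their theorem with $\delta=0$. For sample-based bounds that can be wrong, one further line recovers the original $\delta$ under a weaker assumption.
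\end{abstract}

\section{Introduction}

A set function is \emph{submodular} when an element can only become less useful as the set it joins grows. Coverage has this property, and so does the information gained from conditionally independent sensors.

Formally, let $\X=\{1,\dots,n\}$ and $F:2^{\X}\to\mathbb{R}$, and write $\Delta_F(i|\A)=F(\A\cup i)-F(\A)$ for the \emph{marginal gain} of $i$. Then $F$ is submodular if
\[
\Delta_F(i|\A)\ge\Delta_F(i|\mathcal{B})
\qquad\text{for all }\A\subseteq\mathcal{B}\subseteq\X\text{ and } i\in\X\setminus\mathcal{B},
\]
and \emph{monotone} if no marginal gain is negative. Fix a budget $1\le k\le n$, let $\A^+$ consist of the subsets of size at most $k$, and let $\A^*$ maximize $F$ over $\A^+$.

For objectives too costly to evaluate, \citet{satsangi} introduced \emph{PAC greedy maximization}, which makes each greedy choice by comparing confidence bounds with a tolerance $\epsilon_1>0$. Their main result (Theorem~2 of the corrected version) concerns a non-negative, monotone, submodular $F$. It says that, if Assumption~\ref{as:main} below holds and the algorithm terminates, then the output $\A^P$ satisfies
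\begin{equation}\label{eq:goal}
F(\A^P)\ge(1-e^{-1})F(\A^*)-k\epsilon_1
\end{equation}
with probability at least $1-k(\delta_l+\delta_u)$, where $\delta_l$ and $\delta_u$ are the error parameters of the bounds.

Their proof takes the usual route for such results. It adds up failure probabilities over the two sides of an interval, over rounds and over candidates, and then carries the total through the greedy recursion. It also applies a guarantee for a fixed set to the random partial solution, a step that needs some justification, such as fresh samples.

In this paper, we replace all of these steps with a single limit. The assumed bounds are nested, so each is at least as reliable as every later one, and the later ones are arbitrarily reliable. This makes the bounds valid for all sets at once, with probability one. The rest is a compact form of the classical pruning and greedy arguments, which we give in full. The proof relies on no outside result.

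\section{Background}

\emph{Greedy maximization} starts from the empty set and, $k$ times, adds an element of largest marginal gain. \citet{nwf} showed that, for non-negative, monotone, submodular $F$, each step closes at least a $1/k$ fraction of the gap to $F(\A^*)$, which yields the factor $1-e^{-1}$. We use their argument, but measure the gap to $F(\A^*)-k\epsilon_1$. This shift keeps the error term out of the recursion.

\section{Problem Setting}

The algorithm sees $F$ only through a procedure \tighten. The following is Assumption~1 of \citet{satsangi}.

\begin{assumption}\label{as:main}
There are constants $\delta_l,\delta_u$ such that, for every $\A\in\A^+$ and every integer $t\ge1$, the random values $U_t(\A),L_t(\A)$ returned by $\tighten(\A,t)$ satisfy
\begin{align*}
\Pr\big(L_t(\A)>F(\A)\big)&\le\frac{\delta_l}{nt(t+1)}, &
\Pr\big(U_t(\A)<F(\A)\big)&\le\frac{\delta_u}{nt(t+1)}.
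\end{align*}
Moreover, the bounds are \emph{nested}: $L_t(\A)\le L_{t'}(\A)$ and $U_t(\A)\ge U_{t'}(\A)$ whenever $t<t'$.
\end{assumption}

We call $L_t(\A)$ \emph{valid} if it is at most $F(\A)$, and $U_t(\A)$ valid if it is at least $F(\A)$. No independence is assumed.

\section{Method}\label{sec:method}

In this section, we recall the algorithm of \citet{satsangi}. It starts with $\A^P=\emptyset$ and performs the update $\A^P\gets\A^P\cup\pacmax(\A^P)$ a total of $k$ times. The subroutine, shown in Algorithm~\ref{alg:pacmax}, runs a race among the \emph{candidates} $i\in\X\setminus\A$. Here $U(i)$ and $L(i)$ are the most recently returned bounds on $F(\A\cup i)$. We call $i^P$ the \emph{leader} and $t$ the \emph{round}.

\begin{algorithm}[ht]
\caption{$\pacmax(\A)$}\label{alg:pacmax}
\begin{algorithmic}[1]
\State $t\gets1$; \ $U(i),L(i)\gets\tighten(\A\cup i,t)$ for all $i\in\X\setminus\A$
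\State $i^P\gets\argmax_{i\in\X\setminus\A}L(i)$
\State $\rho\gets$ priority queue holding $\X\setminus\A$, largest $U(i)$ first
\While{$|\rho|>1$}
  \State $t\gets t+1$; \ $\rho'\gets$ empty priority queue; \ $\mathit{seen}\gets$ false
  \While{$\rho$ is not empty}
    \State $i\gets\rho.\texttt{dequeue}()$
    \State \textbf{if} $i=i^P$ \textbf{then} $\mathit{seen}\gets$ true
    \If{$i=i^P$ or $U(i)\ge L(i^P)+\epsilon_1$}\label{ln:test}
      \State $U(i),L(i)\gets\tighten(\A\cup i,t)$
      \State $i^P\gets\argmax_{j\in\{i,i^P\}}L(j)$\label{ln:leader}
      \State $\rho'.\texttt{enqueue}(i,U(i))$
    \ElsIf{$\mathit{seen}$}
      \State \textbf{break}
    \EndIf
  \EndWhile
  \State $\rho\gets\rho'$
\EndWhile
\State \Return $i^P$
\end{algorithmic}
\end{algorithm}

A candidate is \emph{pruned} when it is not carried from $\rho$ into $\rho'$. At that moment,
\begin{equation}\label{eq:prune}
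U(i)<L(i^P)+\epsilon_1,
\end{equation}
because it either failed the test on line~\ref{ln:test} or was queued behind a candidate that did. Every round ends with its leader in $\rho'$: a new leader is enqueued immediately, and an unchanged leader is reached before any break. On termination, therefore, all candidates except the returned one have been pruned.

\section{PAC Bounds}

In this section, we prove \eqref{eq:goal}. The first lemma contains all of the probability in the proof.

\begin{lemma}\label{lem:valid}
Under Assumption~\ref{as:main}, almost surely all bounds $L_t(\A)$ and $U_t(\A)$ are valid.
\end{lemma}

\begin{proof}
If $L_t(\A)$ exceeds $F(\A)$, then so does $L_{t'}(\A)$ for every $t'>t$. Hence
\[
\Pr\big(L_t(\A)>F(\A)\big)\le\inf_{t'>t}\frac{\delta_l}{nt'(t'+1)}=0.
\]
The same argument applies to $U_t(\A)$, and there are only countably many pairs $(\A,t)$.
\end{proof}

The second lemma is deterministic.

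\begin{lemma}\label{lem:run}
Let $F$ be non-negative, monotone and submodular. Then \eqref{eq:goal} holds for every terminating run in which all returned bounds are valid and no $L(i)$ decreases within a call of \pacmax.
\end{lemma}

\begin{proof}
Consider a call that extends $\A$ to $\A'$. During the call, $L(i^P)$ never decreases, by the hypothesis and line~\ref{ln:leader}, and its final value is a valid lower bound on $F(\A')$. So $L(i^P)\le F(\A')$ throughout. By \eqref{eq:prune} and the validity of $U(i)$, every pruned candidate satisfies
\[
F(\A\cup i)\le F(\A')+\epsilon_1,
\]
and the returned candidate satisfies this trivially.

Now add the elements of $\A^*\setminus\A$ to $\A$ one at a time. There are at most $k$ of them, so monotonicity and submodularity give
\[
F(\A^*)-F(\A)\le\sum_{i\in\A^*\setminus\A}\Delta_F(i|\A)
\le k\big(F(\A')-F(\A)+\epsilon_1\big).
\]
In terms of the gap $D(\A)=F(\A^*)-k\epsilon_1-F(\A)$, this reads $D(\A')\le(1-\frac1k)D(\A)$. Since $D(\emptyset)\le F(\A^*)$, after $k$ calls we have
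\[
D(\A^P)\le\big(1-\tfrac1k\big)^kF(\A^*)\le e^{-1}F(\A^*),
\]
which is \eqref{eq:goal}.
\end{proof}

Together, the lemmas give the main result.

\begin{theorem}\label{th:main}
Let $F$ be non-negative, monotone and submodular. Suppose that Assumption~\ref{as:main} holds and that every call of \pacmax\ terminates. Then, with probability one,
\[
F(\A^P)\ge(1-e^{-1})F(\A^*)-k\epsilon_1.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:valid} and nestedness, Lemma~\ref{lem:run} applies to almost every run.
\end{proof}

Theorem~\ref{th:main} has the same hypotheses and the same inequality as Theorem~2 of \citet{satsangi}, with success probability $1$ in place of $1-k(\delta_l+\delta_u)$.

\section{Sample-Based Bounds}

Lemma~\ref{lem:valid} also shows that Assumption~\ref{as:main} is stronger than it looks. It excludes any bound that fails with positive probability, as intervals built from samples typically do. Such intervals are the intended application of the algorithm, so we now cover them as well. The next assumption constrains only the bounds that a run actually requests, and counts each candidate's first error only.

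\begin{assumption}\label{as:weak}
No $L(i)$ decreases within a call of \pacmax. For all $1\le m\le k$, $i\in\X$ and $t\ge1$, the probability that the $m$-th call receives its first invalid bound for candidate $i$ in round $t$ is at most $\frac{\delta_l+\delta_u}{nt(t+1)}$.
\end{assumption}

By Lemma~\ref{lem:valid}, Assumption~\ref{as:main} implies Assumption~\ref{as:weak}. The latter also holds if the probabilities in Assumption~\ref{as:main} are read as promises about the requests made during the run, which is how the original proof uses them.

It can be met by sampling, too. Take any bounds, nested or not, that have the error probabilities in Assumption~\ref{as:main}. Draw fresh samples in each call of \pacmax, so that these probabilities hold conditionally on the partial solution. Let \tighten\ report the largest lower bound and smallest upper bound obtained so far for the given set. A reported bound can first become invalid only in a round whose new bound is invalid, so Assumption~\ref{as:weak} holds.

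\begin{theorem}\label{th:weak}
Let $F$ be non-negative, monotone and submodular. Suppose that Assumption~\ref{as:weak} holds and that every call of \pacmax\ terminates. Then \eqref{eq:goal} holds with probability at least $1-k(\delta_l+\delta_u)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:run} applies unless some returned bound is invalid, and this has probability at most
$kn\sum_{t\ge1}\frac{\delta_l+\delta_u}{nt(t+1)}=k(\delta_l+\delta_u)$.
\end{proof}

\citet{satsangi} also construct sample-based bounds on conditional entropy, in order to apply their main theorem to sensor selection. That construction is separate from the main theorem, and we do not revisit it.

\section{Related Work}

The algorithm, Assumption~\ref{as:main} and the guarantee \eqref{eq:goal} are due to \citet{satsangi}, whose corrected proof is the closest to ours. An earlier version of their paper has a shorter argument under different assumptions, but they report that its first lemma is incorrect. The corrected proof uses nestedness to show that the leader's lower bound cannot fall, and we take that step from it. What we add is Lemma~\ref{lem:valid}: the same hypothesis also removes the failure probability and the difficulty of an adaptively chosen partial solution. The lemma is elementary, but we know of no earlier use of it for this theorem.

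Pruning by confidence bounds goes back to Hoeffding races \citep{maron} and action elimination \citep{evendar}. The pruning argument in Lemma~\ref{lem:run} and the union bound in Theorem~\ref{th:weak} are standard in that literature. Making intervals nested by intersecting them is an idea of Darling and Robbins; see \citet{howard}.

For submodular functions with unbiased noisy evaluations, \citet{singla} obtain a guarantee of the form \eqref{eq:goal} by giving each greedy step a $1/k$ share of the permitted error and failure probability. \citet{chen} combine adaptive sampling with a threshold greedy algorithm. Their intervals can fail, so their results are comparable to Theorem~\ref{th:weak}, and Lemma~\ref{lem:valid} does not apply to them.

Finally, the contraction in Lemma~\ref{lem:run} is that of \citet{nwf}. Its tolerance of additive errors is well known \citep{streeter,krause}, and shifting the gap is the usual way to solve an affine recurrence. We claim no novelty for either.

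\section{Conclusions}

The guarantee for PAC greedy maximization follows from two facts. Nested bounds with vanishing error probabilities are almost surely valid, and valid bounds make a shifted gap contract at every greedy step. These facts prove the theorem under its original hypotheses with no failure probability. When the hypotheses are relaxed to admit sampling errors, the same deterministic argument and one sum give the original confidence level.

\end{document}
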